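# Disjoint counting queries: the exact region of priors on which geometric noise is optimal for log-concave gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one counting query the geometric mechanism is optimal under every prior, while for several counts no mechanism is. ElSalamouny, Chatzikokolakis and Palamidessi proposed to look for regions of priors that share an optimal mechanism, and found such a region for the binary gain.

We determine a maximal region for $k$ counts over disjoint groups, under pure differential privacy. Our gain functions are the monotone combinations of log-concave gains for the single counts. They express exact recovery, simultaneous accuracy within given tolerances, and sums of convex losses. We prove that, at any fixed privacy level, independent geometric noise is optimal for all these gains, among all private mechanisms on the vector of counts, *if and only if the prior makes the counts independent and at most one of them is not log-concave*. No mechanism serves both the uniform prior and a prior outside this region for all these gains.

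The region contains every prior under which the individuals are independent, and for those priors optimality also holds against mechanisms that read the whole database. Outside the region, geometric noise can lose a factor exponential in $k$, even when the counts are independent.

## 1 Prologue

A privacy mechanism is a noisy channel, and information theory teaches that treating many symbols jointly can beat treating them one at a time, even when they are independent. Tables of counts are nevertheless often published by perturbing each entry separately. This paper asks which users lose nothing from that practice. The answer is found through the privacy-constraints matrix and the regular priors of [1].

## 2 Introduction

Differential privacy [2] and its generalization to metric spaces [3] protect a secret by randomizing the reported answer. A Bayesian user combines the report with her prior, makes a guess, and receives a gain. A mechanism is *optimal* for her if no equally private mechanism gives a larger expected gain. Since one report is read by many users, we want it to be optimal for many of them at once.

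Ghosh, Roughgarden and Sundararajan [4] achieved this for a single count: among mechanisms that depend only on the count, geometric noise is optimal for all priors and all losses that grow with the error. Schmutte and Yoder [5] extended the result to monotone decision problems. Brenner and Nissim [6] showed that no such mechanism exists once the adjacency graph of the answers has a cycle, which already happens for two counts. The metric setting is studied in [7].

ElSalamouny, Chatzikokolakis and Palamidessi [1] responded by restricting the priors. They defined a polytope of *regular* priors and proved that their *tight-constraints mechanism*, when it exists, is optimal on it for the binary gain. They left open what happens for other gains and other priors. The second question matters because regular priors are very flat. If a count involves more than $e^\epsilon$ people, no prior under which those people are independent is regular (Section 7.1).

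We address both questions for counts over disjoint groups, such as the number of patients in each district. Here the tight-constraints mechanism adds independent geometric noise, and its competitors may use any correlated, data-dependent noise. The main idea is to apply regularity to an *envelope* built from the prior and the gain. For one count, geometric noise is optimal whether or not this envelope is regular. We show that it stays optimal for any number of independent copies of the user exactly when the envelope is regular, and that log-concavity makes it so.

Earlier optimality results for vectors of counts or numbers concern input-independent noise under squared error [8], worst-case $\ell_1$ error in two dimensions [9], or expected $\ell_1$ error as the database grows [10]. Randomized response is optimal for all priors among protocols between parties that hold one bit each [11], but that model excludes a central curator. For independent records, [12, 13] bound the number of correct guesses by a sum of independent Bernoulli variables. To our knowledge, the priors for which independent geometric noise is exactly optimal had not been characterized.

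**Contributions**

- We determine the priors for which geometric noise on disjoint counts is optimal under all monotone combinations of log-concave gains. They are the products with at most one factor that is not log-concave. The binary gain alone gives the same region if optimality is required for every choice of privacy levels for the groups (Theorem 3).
- For products of arbitrary finite metric spaces, we give a condition under which separate mechanisms are jointly optimal (Theorem 1). It extends the optimality theorem of [1] beyond the binary gain on products of nondegenerate spaces (Corollary 1).
- We prove a dichotomy, for the binary gain on a nondegenerate space and for ordered gains on a count. Repeating the tight-constraints mechanism on independent copies of a user is exactly optimal if her envelope is regular, and exponentially suboptimal otherwise (Theorem 2).

**Plan of the paper.** Section 3 fixes the model. Section 4 studies envelopes, and Section 5 derives upper bounds for the utility on product spaces. Section 6 proves the characterization. Section 7 gives applications and counterexamples, and Section 8 concludes.

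## 3 Preliminaries

### 3.1 Generalized privacy

Let $(\mathcal Y,d)$ be a finite metric space. Its *privacy-constraints matrix* $\Phi$ has entries $\phi_{yz}=e^{-d(y,z)}$ and columns $\Phi_z$. Let

$$\mathcal C=\{h\in\mathbb R_{\ge0}^{\mathcal Y}:\ h(y)\ge\phi_{yz}\,h(z)\text{ for all }y,z\}.$$

A mechanism is a stochastic matrix with rows indexed by $\mathcal Y$. It is *$d$-private* if all its columns lie in the cone $\mathcal C$. By the triangle inequality, $\Phi_z\in\mathcal C$.

**Definition 1 (tight-constraints mechanism [1]).** We call the space *nondegenerate* if $\Phi$ is invertible and $\omega=\Phi^{-1}\mathbf 1$ is strictly positive. Its tight-constraints mechanism $T$ has columns $\omega_z\Phi_z$, for $z\in\mathcal Y$.

A product $\mathcal Y_1\times\dots\times\mathcal Y_k$ always carries the metric $\sum_i d_i$, so $\Phi=\bigotimes_i\Phi^{(i)}$. A product of nondegenerate spaces is nondegenerate, and its mechanism $T$ runs those of the factors independently.

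### 3.2 Disjoint counting queries

A *single count* is the space $\{0,\dots,n\}$, with $n\ge1$ and metric $\epsilon|y-z|$. Put $\alpha=e^{-\epsilon}<1$. Direct multiplication shows that, for every vector $r$,

$$(1-\alpha^2)(\Phi^{-1}r)(z)=\begin{cases}(1+\alpha^2)r(z)-\alpha r(z-1)-\alpha r(z+1)&\text{if }0<z<n,\\ r(z)-\alpha r(z')&\text{if }z\text{ is an endpoint with neighbour }z'.\end{cases}\tag{1}$$

Hence the space is nondegenerate. Its mechanism $T$ adds noise $j\in\mathbb Z$ with probability proportional to $\alpha^{|j|}$ and clamps the result to $\{0,\dots,n\}$.

We need two identities. Choose any root $z_0$ and direct the $n$ edges $x\to x'$ of the path away from it. Comparing coefficients with (1) gives

$$\langle\Phi^{-1}r,h\rangle=r(z_0)h(z_0)+\frac1{1-\alpha^2}\sum_{x\to x'}\bigl(r(x')-\alpha r(x)\bigr)\bigl(h(x')-\alpha h(x)\bigr).\tag{2}$$

Also, with the product on the right taken entrywise,

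$$\Phi_{z+1}-\alpha\Phi_z=(\alpha^{-1}-\alpha)\,\Phi_z\mathbf 1_{\{y>z\}}.\tag{3}$$

Now divide the individuals into $k$ publicly known disjoint groups of sizes $n_i\ge1$, and count in each group the members with some property. Group $i$ is protected at level $\epsilon_i>0$. The answers form the *grid*

$$\mathcal Y=\prod_{i=1}^k\{0,\dots,n_i\},\qquad d_{\boldsymbol\epsilon}(y,z)=\sum_i\epsilon_i|y_i-z_i|.$$

Equal levels give standard $\epsilon$-differential privacy. Membership in $\mathcal C$ need only be checked on the edges of the grid. We write $\Gamma_{\boldsymbol\epsilon}$, or $\Gamma$, for the tight-constraints mechanism of the grid and call it the *geometric mechanism*. This query differs from the 2-count query of [1], in which one individual can change both counts.

### 3.3 Utility model

A *user* has a prior $\pi$ on $\mathcal Y$, a finite set $\mathcal W$ of guesses, and a gain $g:\mathcal W\times\mathcal Y\to[0,1]$. Put $G_w(y)=\pi_y\,g(w,y)$. The utility of a mechanism $H$ with columns $h_z$, under the best remap of outputs to guesses, is

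$$\mathcal U(H)=\sum_z\max_w\langle G_w,h_z\rangle .$$

Let $\mathcal U^*$ be its maximum over $d$-private mechanisms. A $d$-private mechanism that attains it is *optimal*. Remapping preserves privacy, so in computing $\mathcal U^*$ we may take the outputs to be guesses. The *binary gain* is $g(w,y)=\mathbf 1[w=y]$.

A nonnegative sequence $(q_j)$ is *log-concave* if its support is an interval and $q_j^2\ge q_{j-1}q_{j+1}$. Such a sequence satisfies

$$q_iq_j\le q_{\lfloor(i+j)/2\rfloor}\,q_{\lceil(i+j)/2\rceil}.\tag{4}$$

**Definition 2 (gains for one count).** Let $\mathcal W=\mathcal Y=\{0,\dots,n\}$.

- A gain is *ordered* if, for all $w<w'$, the function $g(w',\cdot)-g(w,\cdot)$ is nonpositive on an initial segment of $\mathcal Y$ and nonnegative on the rest.
- A gain is *log-concave* if $g(w,y)=\kappa(y)\gamma(w-y)$, where $\kappa,\gamma:\mathbb Z\to[0,1]$ are log-concave and $\gamma$ is largest at $0$.

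Here $\gamma$ scores the error, and $\kappa$ says how much each true value matters. Log-concave gains are ordered, because $\gamma(w'-y)-\gamma(w-y)$ is nonpositive for $y\le w$, nonnegative for $y\ge w'$, and nondecreasing in between. The gains of [4], which for each $y$ are nonincreasing in $|w-y|$, are also ordered.

**Definition 3 (combined gains).** Let $F:\{0,1\}^k\to[0,1]$ be nondecreasing in each argument, and extend it to $[0,1]^k$ by

$$F(t)=\sum_{s\in\{0,1\}^k}F(s)\prod_i t_i^{s_i}(1-t_i)^{1-s_i}.$$

The gain $g(w,y)=F\bigl(g_1(w_1,y_1),\dots,g_k(w_k,y_k)\bigr)$ is a *monotone combination* of $g_1,\dots,g_k$. A gain on the grid is *admissible* if it is a monotone combination of log-concave gains.

*Example 1.* Take $\kappa_i=1$. Let each loss $\ell_i\ge0$ be convex with $\ell_i(0)=0$, let $L=\sum_i\ell_i(w_i-y_i)$ and $\lambda>0$, and let $M$ be large. The following goals are expressed by admissible gains.

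| Goal | $\gamma_i$ | $F$ |
|---|---|---|
| Guess every count exactly (binary gain) | $\mathbf 1_{\{0\}}$ | AND |
| Have every count within its tolerance | $\mathbf 1_{[-r_i,r_i]}$ | AND |
| Have at least $m$ counts within tolerance | $\mathbf 1_{[-r_i,r_i]}$ | threshold |
| Minimize $\mathbb E L$ | $(1-\ell_i/M)_+$ | average |
| Maximize $\mathbb E e^{-\lambda L}$ | $e^{-\lambda\ell_i}$ | AND |
| Minimize $\mathbb E e^{\lambda L}$ | $(1-e^{\lambda\ell_i}/M)_+$ | OR |

## 4 Regular envelopes

We begin with the dual form of the user's problem.

**Definition 4 (certificate).** A vector $\nu\in\mathbb R^{\mathcal Y}$ is a *certificate* for a user if $\langle G_w,h\rangle\le\langle\nu,h\rangle$ for all guesses $w$ and all $h\in\mathcal C$. Its *mass* is $\langle\nu,\mathbf 1\rangle$. It is *bounded* if $0\le\nu\le\pi$.

**Lemma 1.** *The least mass of a certificate is $\mathcal U^*$. The least mass of a nonnegative certificate is*

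$$\widetilde{\mathcal U}=\max\Bigl\{\sum_w\langle G_w,h_w\rangle:\ h_w\in\mathcal C,\ \sum_wh_w\le\mathbf 1\Bigr\}.$$

*Both minima are attained.*

*Proof.* The value $\mathcal U^*$ is given by the same linear program with the constraint $\sum_wh_w=\mathbf 1$. Both programs are feasible and bounded. Attach a multiplier $\nu$ to this constraint, free for the equality and nonnegative for the inequality. The dual objective is $\langle\nu,\mathbf 1\rangle+\sum_w\sup_{h\in\mathcal C}\langle G_w-\nu,h\rangle$. It equals the mass of $\nu$ if $\nu$ is a certificate, and is infinite otherwise. Linear programming duality gives the claim. □

For the rest of this section the space is nondegenerate.

**Definition 5 (envelope).** The *envelope* of a user is $u(z)=\max_w\langle G_w,\Phi_z\rangle$. A guess attaining the maximum is *best at $z$*. We always write $\mu=\Phi^{-1}u$, and call the envelope *regular* if $\mu\ge0$.

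The envelope is a maximum of elements of $\mathcal C$, so it lies in $\mathcal C$. Moreover

$$\mathcal U(T)=\langle\omega,u\rangle=\langle\mu,\mathbf 1\rangle .$$

For the binary gain, $u(z)=\max_w\pi_w\phi_{wz}$. A prior is regular in the sense of [1] if $\Phi^{-1}\pi\ge0$. Such a prior lies in $\mathcal C$, so it is its own envelope for the binary gain.

**Proposition 1.** *Every certificate other than $\mu$ has mass greater than $\mathcal U(T)$. Hence $T$ is optimal if and only if $\mu$ is a certificate.*

*Proof.* Taking $h=\Phi_z$ shows that a certificate $\nu$ satisfies $\Phi\nu\ge u$. Its mass is $\langle\omega,\Phi\nu\rangle\ge\langle\omega,u\rangle$, and since $\omega>0$, equality forces $\Phi\nu=u$. Now apply Lemma 1. □

**Proposition 2.** *For the binary gain, if the envelope is regular then $\mu$ is a bounded certificate.*

*Proof.* For $h\in\mathcal C$ we have $\langle\mu,h\rangle\ge h(w)\langle\mu,\Phi_w\rangle=h(w)u(w)\ge h(w)\pi_w$, so $\mu$ is a certificate.

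Next, $\mu_z\le\langle\mu,\Phi_z\rangle=u(z)$, which gives $\mu_z\le\pi_z$ when $u(z)=\pi_z$. Otherwise $u(z)=\pi_w\phi_{wz}$ for some $w\ne z$, and

$$0\ge u(z)-\phi_{wz}u(w)=\sum_y\mu_y(\phi_{yz}-\phi_{yw}\phi_{wz})\ge\mu_z(1-\phi_{wz}^2),$$

because every term of the sum is nonnegative. Thus $\mu_z=0$. □

The next observation sharpens Corollary 3 of [1]. It shows that $T$ is the only mechanism to consider for regions that contain the uniform prior.

**Proposition 3.** *If $H$ is optimal for the uniform prior and the binary gain, then $\mathcal U(H)=\mathcal U(T)$ for every user.*

*Proof.* Let a column $h$ of $H$ be largest at $w$. Since $h\ge h(w)\Phi_w$, we have $h(w)\le\langle\omega,h\rangle$, with equality only if $h=h(w)\Phi_w$. Summing over the columns bounds the utility of the uniform user by $\langle\omega,\mathbf 1\rangle/|\mathcal Y|$, which $T$ attains.

So each column of $H$ is a multiple of some $\Phi_w$. The total coefficients $c_w$ satisfy $\Phi c=\mathbf 1$, whence $c=\omega$. Therefore $\mathcal U(H)=\langle\omega,u\rangle$ for every user. □

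We now turn to a single count. The optimality contained in the next proposition is known [4, 5]. We prove it in dual form because we also need the bound $\mu\le\pi$.

**Proposition 4.** *On a single count, for any prior and any ordered gain, $\mu$ is a certificate and $\mu\le\pi$.*

*Proof.* Let $D=G_{w'}-G_w$ with $w\le w'$. The sequence $D(y)\phi_{yz}$ is first nonpositive and then nonnegative. If its sum is nonnegative, so is its sum over any final segment. By (3), for $z<n$,

$$\langle D,\Phi_z\rangle\ge0\quad\Longrightarrow\quad\langle D,\Phi_{z+1}\rangle\ge\alpha\langle D,\Phi_z\rangle.\tag{5}$$

Fix $w$ and put $r=u-\Phi G_w\ge0$. Let $Z$ be the set of points at which some $w'\ge w$ is best. If $z\in Z$ and $z<n$, then (5) gives

$$r(z+1)\ge\langle G_{w'}-G_w,\Phi_{z+1}\rangle\ge\alpha r(z).$$

It also shows that at $z+1$ the guess $w'$ is still at least as good as every smaller guess, so $z+1\in Z$. Thus $Z$ is a final segment. If $z\notin Z$, a guess smaller than $w$ is best at $z$, and the mirror image of (5) gives $r(z-1)\ge\alpha r(z)$ when $z>0$.

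Choose the root $z_0=0$ if $Z=\mathcal Y$, and $z_0=n$ if $Z$ is empty. Otherwise, take the edge joining $Z$ to its complement and let $z_0$ be an endpoint with the smaller value of $r$. In all cases $r(x')\ge\alpha r(x)$ on every edge directed away from $z_0$. By (2), $\langle\mu-G_w,h\rangle=\langle\Phi^{-1}r,h\rangle\ge0$ for all $h\in\mathcal C$. So $\mu$ is a certificate.

Finally, given $z$, choose $w$ best at $z$. Then $r(z)=0$ and $r\ge0$, so (1) gives $(\Phi^{-1}r)(z)\le0$. Hence $\mu_z\le G_w(z)\le\pi_z$. □

To obtain $\mu\ge0$ we use the discrete Prékopa–Leindler inequality of Klartag and Lehec.

**Lemma 2 ([14], Theorem 1.4).** *Let $f_1,\dots,f_4:\mathbb Z\to(0,\infty)$ satisfy $f_1(y)f_2(y')\le f_3(\lfloor\frac{y+y'}2\rfloor)f_4(\lceil\frac{y+y'}2\rceil)$ for all $y,y'$. Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

**Proposition 5.** *On a single count, a user with a log-concave prior and a log-concave gain has a regular envelope, at every privacy level.*

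*Proof.* The sequence $q=\pi\kappa$, extended by zero, is log-concave. We may assume that neither $q$ nor $\gamma$ vanishes identically, so that $u>0$. Put

$$\Psi(y,w,z)=q(y)\,\gamma(w-y)\,\alpha^{|y-z|},\qquad S(w,z)=\sum_{y\in\mathbb Z}\Psi(y,w,z).$$

Then $u(z)=\max_wS(w,z)$. Fix $0<z<n$ and two guesses $w,w'$. Let $w^-$ and $w^+$ be their average rounded down and up, and define $y^\pm$ from $y,y'$ in the same way. We claim that

$$\Psi(y,w,z-1)\,\Psi(y',w',z+1)\le\Psi(y^-,w^-,z)\,\Psi(y^+,w^+,z).$$

Consider any of the linear forms $y$, $w-y$ and $y-z$. Its two values on the right have the same sum as its two values on the left, and they differ by at most one. So (4) applies to each factor of $\Psi$, which proves the claim.

Lemma 2 now gives

$$S(w,z-1)\,S(w',z+1)\le S(w^-,z)\,S(w^+,z).$$

To meet its positivity assumption, first continue $q$ and $\gamma$ geometrically beyond their supports with a small ratio $\delta$. This preserves log-concavity, and the sums converge to the stated ones as $\delta\to0$.

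Maximizing over $w,w'$ yields $u(z-1)u(z+1)\le u(z)^2$. The ratio $t=u(z-1)/u(z)$ lies in $[\alpha,\alpha^{-1}]$, because $u\in\mathcal C$. Therefore

$$u(z-1)+u(z+1)\le(t+t^{-1})\,u(z)\le(\alpha+\alpha^{-1})\,u(z).$$

By (1), $\mu_z\ge0$. At the two endpoints, $\mu_z\ge0$ follows from $u\in\mathcal C$. □

## 5 Upper bounds for utility on product spaces

### 5.1 Combining certificates

Taking products of dual solutions is a standard way to prove product rules [15], and treating the coordinates one at a time is the method of [12, 13]. Bounded certificates allow us to use both ideas together and obtain an exact value.

**Theorem 1 (utility on a product).** *Consider users $(\pi_i,g_i)$ on finite metric spaces $\mathcal Y_1,\dots,\mathcal Y_k$, with optimal utilities $\mathcal U_i^*$. Suppose that each of them, with at most one exception, has a bounded certificate of mass $\mathcal U_i^*$. Then, for the prior $\bigotimes_i\pi_i$ and every monotone combination $F$ of the gains,*

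$$\mathcal U^*=F(\mathcal U_1^*,\dots,\mathcal U_k^*).$$

*This value is attained by running optimal mechanisms for the factors independently and remapping each output separately.*

*Proof.* Under independent mechanisms and separate remaps, the $k$ gains are independent. Since $F$ is affine in each argument, the expected gain is the stated value.

For the upper bound, choose certificates $\nu_i$ of mass $\mathcal U_i^*$, numbered so that $\nu_1,\dots,\nu_{k-1}$ are bounded. For vectors $v_i\in\mathbb R^{\mathcal Y_i}$ put $v_i^{[1]}=v_i$ and $v_i^{[0]}=\pi_i-v_i$, and define

$$B(v_1,\dots,v_k)=\sum_{s\in\{0,1\}^k}F(s)\bigotimes_iv_i^{[s_i]}.$$

The combined user has $G_w=B(G_{1,w_1},\dots,G_{k,w_k})$. Replace $G_{j,w_j}$ by $\nu_j$ for $j=1,\dots,k$ in turn. Step $j$ changes $B$ by $(\nu_j-G_{j,w_j})\otimes D_j$, where $D_j$ is the following function of the other coordinates:

$$D_j=\sum_{s_{-j}}\bigl(F(s_{-j},1)-F(s_{-j},0)\bigr)\bigotimes_{i\ne j}v_i^{[s_i]}.$$

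Here $v_i=\nu_i$ for $i<j$ and $v_i=G_{i,w_i}$ for $i>j$. All these vectors satisfy $0\le v_i\le\pi_i$, since $\nu_k$ is never among them. As $F$ is monotone, $D_j\ge0$.

Let $h$ lie in the cone $\mathcal C$ of the product. Each slice $h(\cdot,y_{-j})$ lies in the cone of $\mathcal Y_j$. So step $j$ changes $\langle B,h\rangle$ by

$$\sum_{y_{-j}}D_j(y_{-j})\,\bigl\langle\nu_j-G_{j,w_j},\,h(\cdot,y_{-j})\bigr\rangle\ge0.$$

Hence $B(\nu_1,\dots,\nu_k)$ is a certificate. Its mass is $F(\mathcal U_1^*,\dots,\mathcal U_k^*)$, and Lemma 1 completes the proof. □

A first consequence concerns the regular priors of [1], which may correlate the coordinates.

**Corollary 1.** *On a product of nondegenerate spaces, $T$ with the identity remap is optimal for every regular prior and every monotone combination of the binary gains of the factors.*

*Proof.* A prior proportional to a column $\Phi_x$ is a product of regular priors. For each factor the envelope equals the prior, so the guess $z$ is best at $z$. Propositions 1 and 2 and Theorem 1 show that $T$ with the identity remap is optimal for this product. Every regular prior is a convex combination of such priors, and the expected gain of a fixed mechanism with a fixed remap is linear in the prior. □

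### 5.2 Regularity is necessary

**Theorem 2 (dichotomy).** *Consider a user with the binary gain on a nondegenerate space, or with an ordered gain on a single count. Give the $k$-fold product space the prior $\pi^{\otimes k}$.*

1. *If her envelope is regular, $T^{\otimes k}$ is optimal for every $k$ and every monotone combination of $k$ copies of her gain.*
2. *Otherwise there is $\lambda>1$ such that, for every $k$ and the gain $\prod_ig(w_i,y_i)$,*

$$\mathcal U^*\ge\tfrac12\,\lambda^k\,\mathcal U(T^{\otimes k}).$$

*Proof.* Part 1 follows from Propositions 1, 2 and 4 and Theorem 1.

In part 2, no nonnegative certificate equals $\mu$. By Lemma 1 and Proposition 1, $\lambda=\widetilde{\mathcal U}/\mathcal U(T)>1$. Let $(h_w)$ attain $\widetilde{\mathcal U}$. The vectors $h_{w_1}\otimes\dots\otimes h_{w_k}$ lie in the cone of the product, and their sum $s$ satisfies $s\le\mathbf 1$.

Halve these vectors and add a dummy column $\mathbf 1-s/2$. (Dummy outputs are a familiar device, see [16].) This column is private: if $\phi=\phi_{yy'}$, then $s(y')\ge\phi s(y)$, and so

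$$\Bigl(1-\frac{s(y)}2\Bigr)-\phi\Bigl(1-\frac{s(y')}2\Bigr)\ge(1-\phi)\Bigl(1-\frac{1+\phi}2\,s(y)\Bigr)\ge0.$$

The resulting mechanism has utility at least $\frac12\widetilde{\mathcal U}^{\,k}$. The envelope of the combined user is $u^{\otimes k}$, so $\mathcal U(T^{\otimes k})=\mathcal U(T)^k$. □

## 6 The region of the geometric mechanism

We can now state the main result. The prior need not have full support.

**Theorem 3 (exact region).** *Fix a grid and privacy levels $\boldsymbol\epsilon$. For a prior $\pi$ the following are equivalent.*

- *(a) $\pi$ is the product of its marginals, and at most one marginal is not log-concave.*
- *(b) $\Gamma_{\boldsymbol\epsilon}$ is optimal for $\pi$ under every admissible gain.*
- *(c) Some $d_{\boldsymbol\epsilon}$-private mechanism is optimal for both $\pi$ and the uniform prior under every admissible gain.*
- *(d) For every $\boldsymbol\epsilon'\in(0,\infty)^k$, the mechanism $\Gamma_{\boldsymbol\epsilon'}$ is optimal at levels $\boldsymbol\epsilon'$ for $\pi$ under the binary gain.*

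The sufficiency of (a) follows from the previous sections. For necessity we first show that optimality makes the envelope rigid, and then deduce independence and log-concavity. The proof is assembled in Section 6.4.

In Sections 6.1–6.3 envelopes refer to the binary gain. Priors need not be normalized, since scaling does not affect optimality. A *reweighting* of $\pi$ is a nonzero vector

$$p_y=c\,\pi_y\prod_i\tau_i^{y_i}\,\mathbf 1[y_i\in I_i],$$

where $c,\tau_i>0$ and the $I_i$ are intervals. Up to scaling, the prior $p$ with the binary gain has the same vectors $G_w$ as the prior $\pi$ with an admissible gain. Hence:

$$\text{under (b), }\Gamma_{\boldsymbol\epsilon}\text{ is optimal for every reweighting of }\pi\text{ with the binary gain.}\tag{6}$$

### 6.1 Steep steps

A set $A\subseteq\mathcal Y$ is *outward from $z$* if it is closed under grid steps that increase the distance from $z$. Put $m_z(A)=\langle\mu,\Phi_z\mathbf 1_A\rangle$.

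**Lemma 3.** *If $\Gamma$ is optimal for the binary gain, then $m_z(A)\ge0$ whenever $A$ is outward from $z$.*

*Proof.* Let $h=\Phi_z(1+t\mathbf 1_A)$ with $t>0$. An outward step in coordinate $i$ multiplies $h$ by $e^{-\epsilon_i}$ or by $e^{-\epsilon_i}(1+t)$. So $h\in\mathcal C$ for small $t$. By Proposition 1, $\mu$ is a certificate, and therefore

$$u(z)+t\,m_z(A)=\langle\mu,h\rangle\ge\max_w\pi_wh(w)\ge u(z).\qquad\square$$

For a signed unit vector $e$ in coordinate $i$, write $\alpha_e=\exp(-\epsilon_i)$ and

$$\sigma_e(z)=u(z+e)-\alpha_eu(z)\ge0.$$

The step $z\to z+e$ is *steep* if $\sigma_e(z)=0$, that is, if the envelope falls as fast as $\mathcal C$ allows.

**Lemma 4.** *If $\Gamma$ is optimal for the binary gain, then whether a step $z\to z+e$ in coordinate $i$ is steep depends only on $e$ and $z_i$.*

*Proof.* Let $f$ be a signed unit vector in another coordinate, with $z+f\in\mathcal Y$. The quadrant

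$$A=\{y:\langle y-z,e\rangle\ge1,\ \langle y-z,f\rangle\ge1\}$$

is outward from $z$. Apply (3), or its mirror image, in both coordinates and take the inner product with $\mu$. This gives

$$\sigma_e(z+f)-\alpha_f\,\sigma_e(z)=(\alpha_e^{-1}-\alpha_e)(\alpha_f^{-1}-\alpha_f)\,m_z(A)\ge0.$$

Thus $\sigma_e(z)>0$ implies $\sigma_e(z+f)>0$. The converse is the same statement at $z+f$, with $-f$ in place of $f$. Such moves connect all points with the same $i$th coordinate. □

### 6.2 The counts must be independent

**Proposition 6.** *Condition (b) implies that $\pi$ is a product.*

*Proof.* Given points $x,x'$ and a coordinate $i$, let $y$ be $x$ with its $i$th entry replaced by $x'_i$, and let $y'$ be $x'$ with its $i$th entry replaced by $x_i$. If $\pi_x\pi_{x'}=\pi_y\pi_{y'}$ always holds, then each count is independent of the vector of the others, so $\pi$ is a product.

Otherwise choose a violation with $\|x-x'\|_1$ minimal. Exchanging the two pairs if necessary, assume $\pi_x\pi_{x'}>\pi_y\pi_{y'}$. The four points are distinct.

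View $\pi$ on the box spanned by $x$ and $x'$ as a matrix, with rows indexed by coordinate $i$ and columns by the remaining coordinates. The four points form a nonzero $2\times2$ minor. By minimality, every minor involving a third row vanishes. If that row were nonzero, the rows of $x$ and $x'$ would both be multiples of it, which is impossible. Similarly, a third column has vanishing minors with the column of $x$ and with that of $x'$, so it is zero. Thus, within the box, $\pi$ vanishes outside the four points.

Restrict $\pi$ to this box. Reweighting lets us multiply the two rows and the two columns by arbitrary positive constants. Put $\beta=\phi_{xy}=\phi_{y'x'}<1$, and choose a reweighting $p$ with $p_x=1$ and $p_{x'}=\beta$. Then $p_yp_{y'}<\beta$. We can still multiply $p_y$ and divide $p_{y'}$ by any common positive factor, so we may arrange that

$$p_y\le\beta,\qquad p_{y'}<1.$$

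The envelope of $p$ then satisfies

$$u(x)=1,\qquad u(y)=\beta,\qquad u(y')<1,\qquad u(x')\ge\beta.$$

The first two equalities make every step from $x$ to $y$ steep. By (6) and Lemma 4, so is every step of the parallel segment from $y'$ to $x'$. Hence $u(x')=\beta u(y')<\beta$, a contradiction. □

With the binary gain alone we cannot reweight. Instead we follow the envelope as the privacy level varies.

**Proposition 7.** *If, for every $t>0$, the mechanism $\Gamma_{t\boldsymbol\epsilon}$ is optimal at levels $t\boldsymbol\epsilon$ for $\pi$ under the binary gain, then $\pi$ is a product.*

*Proof.* Write $d=d_{\boldsymbol\epsilon}$ and $u_t(z)=\max_w\pi_we^{-td(w,z)}$. Let $\rho_t(z)$ be the largest value of $d(w,z)$ over the guesses $w$ that are best at $z$. As a function of $t$, $\log u_t(z)$ is a maximum of finitely many affine functions. Its derivative is $-\rho_t(z)$ except at finitely many points, so

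$$\log u_t(z)=\log\max_w\pi_w-\int_0^t\rho_s(z)\,ds.\tag{7}$$

We claim that $\rho_t(z)$ is the greatest $d$-length of a path of steep steps ending at $z$. If $w$ is best at $z$, then

$$u_t(z)\ge u_t(w)e^{-td(w,z)}\ge\pi_we^{-td(w,z)}=u_t(z),$$

so every step of a shortest path from $w$ to $z$ is steep. Conversely, let a steep path of length $L$ lead from $x$ to $z$, and let $w$ be best at $x$. Then

$$u_t(z)=\pi_we^{-t(d(w,x)+L)}\le\pi_we^{-td(w,z)}\le u_t(z).$$

So $w$ is best at $z$ and $d(w,z)=d(w,x)+L\ge L$. This proves the claim.

By Lemma 4, each coordinate has its own set of steep steps. The steep paths ending at $z$ are exactly the interleavings of one-dimensional steep paths ending at $z_1,\dots,z_k$. Hence $\rho_t$ belongs to the linear space of functions of the form $\sum_if_i(z_i)$. By (7), so does $\log u_t$.

Thus $u_t$, once normalized, is a product distribution. As $t\to\infty$ it converges to $\pi$, and a limit of product distributions is a product. □

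### 6.3 All counts but one must be log-concave

An envelope on a single count has a *kink at $z$* if the step $z\to z+1$ is steep and the step $z+1\to z+2$ is not.

**Lemma 5.** *Let $p$ be a prior on a single count that is not log-concave.*

1. *At every privacy level, some reweighting of $p$ has an envelope with a kink.*
2. *At some privacy level, $p$ or its mirror image has an envelope with a kink.*

*Proof.* Take the least concave majorant of $\log p$ on the convex hull of the support. It lies strictly above $\log p$ at some integer. Let $a$ and $b\ge a+2$ be the nearest points of contact on either side. The majorant is affine on $[a,b]$, so for some $\theta>0$ we have

$$p_w\le p_a\theta^{\,w-a}\quad\text{for all }w,$$

with equality at $b$ and strict inequality at $a+1$.

We arrange that

$$p_{a+1}/p_a\le\alpha<\theta\le1.\tag{8}$$

For part 1, replace $p_w$ by $p_w\tau^w$. This multiplies both $p_{a+1}/p_a$ and $\theta$ by $\tau$, so it suffices to take $\tau\theta$ slightly above $\alpha$. For part 2, reflect if necessary so that $\theta\le1$, and take $\alpha$ slightly below $\theta$.

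Under (8), $p_w\alpha^{|w-a-1|}\le\alpha p_a$ for every $w$. For $w\le a$ this follows from $\alpha<\theta$. For $w=a+1$ it is part of (8). For $w\ge a+2$ it follows from $p_w\le p_a$. Therefore

$$u(a+1)\le\alpha p_a\le\alpha u(a)\le u(a+1).$$

So $u(a)=p_a$ and the step $a\to a+1$ is steep. On the other hand, $u(b)\ge p_a\theta^{b-a}>\alpha^{b-a}u(a)$, so some step between $a$ and $b$ is not steep. The first such step gives a kink. □

**Lemma 6.** *If the prior is a product and the envelopes of two marginals have kinks, then $\Gamma$ is not optimal for the binary gain.*

*Proof.* Let the kinks be at $z_1$ and $z_2$ in the first two coordinates, and choose the other coordinates of $z$ arbitrarily. We have $u=\bigotimes_iu_i$ and $\mu=\bigotimes_i\mu_i$. So $m_z$ is a product of signed measures $m_i$, of total mass $u_i(z_i)>0$.

For $i=1,2$ put $P_i=\{y_i\ge z_i+1\}$ and $Q_i=\{y_i\ge z_i+2\}$. By (3), applied at $z_i$ and at $z_i+1$, the kink gives $m_i(P_i)=0$ and $m_i(Q_i)>0$. The set

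$$A=\bigl((P_1\times Q_2)\cup(Q_1\times P_2)\bigr)\times\prod_{i>2}\{0,\dots,n_i\}$$

is outward from $z$. By inclusion and exclusion,

$$m_z(A)=-m_1(Q_1)\,m_2(Q_2)\prod_{i>2}u_i(z_i)<0.$$

Lemma 3 now excludes optimality. □

### 6.4 Proof of the characterization

*Proof of Theorem 3.* Assume (a) and take an admissible gain. By Propositions 1 and 4, geometric noise is optimal for each count, and $\mu_i\le\pi_i$ is a certificate of least mass. By Proposition 5, all these certificates except at most one are nonnegative, hence bounded. Theorem 1 gives (b). The argument holds at all privacy levels and the binary gain is admissible, so (d) holds too.

The uniform prior satisfies (a), so (b) implies (c). Proposition 3 shows that (c) implies (b).

Assume (b). By Proposition 6, $\pi$ is a product. If two marginals were not log-concave, Lemma 5(1) would give a reweighting of $\pi$ to which Lemma 6 applies. This contradicts (6), so (a) holds.

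Assume (d). By Proposition 7, $\pi$ is a product. If two marginals were not log-concave, choose their privacy levels by Lemma 5(2). Reflecting a coordinate is an isometry of the grid, so Lemma 6 applies and contradicts (d). Hence (a) holds. □

**Corollary 2.** *Suppose that all groups share one privacy level $\epsilon$. If $\Gamma$ is optimal for $\pi$ under the binary gain at every $\epsilon$, then the counts are independent. If $k\ge2$ and the counts are identically distributed on the same range, this optimality holds exactly when they are independent and log-concave.*

*Proof.* Independence is Proposition 7, and sufficiency is Theorem 3. For equal marginals that are not log-concave, Lemma 5(2) gives one level that works in two coordinates, so Lemma 6 applies. □

## 7 Case-studies

### 7.1 Independent individuals

So far the competing mechanisms have seen only the counts. For independent individuals this restriction can be removed. The analogous reduction for one count and exchangeable binary records appears in [5].

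**Corollary 3.** *Let the records be independent under the prior, with arbitrary and possibly different distributions. For every admissible gain, the geometric mechanism on the disjoint counts is optimal among all $\epsilon$-differentially private mechanisms on the database.*

*Proof.* The counts are independent. Each is a sum of independent bits, and convolution preserves log-concavity, so condition (a) holds. It remains to replace a mechanism $K$ on databases by an equally useful one on the grid.

We use Efron's theorem [17] in the following form. For independent bits, their joint law given that the sum is $j+1$ stochastically dominates, in the coordinatewise order, their joint law given that the sum is $j$. By Strassen's theorem [18], stochastic domination is realized by a coupling in which one vector lies above the other. Here the two vectors then differ in exactly one bit.

Apply this to the indicators of the counted property in one group, and give equal records to all individuals whose indicators agree. It follows that the laws of the database, conditioned on two adjacent count vectors in the support, can be coupled to differ in one record.

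The support of the counts is a box. On it, let $H(y)$ be the average of $K$ conditioned on the counts being $y$. Outside it, first clamp $y$ to the box. The coupling shows that $H$ is private on the grid. The joint law of counts and output is the same under $H$ and $K$, so Theorem 3 applies. □

None of these priors is regular if some group has size $n>e^\epsilon$. Indeed, a regular prior lies in $\mathcal C$, so the count of that group has full support and neighbouring probabilities within a factor $e^\epsilon$. Let $o_1,\dots,o_n$ be the odds that its members have the property. At the two ends of the range we get $\sum_jo_j\le e^\epsilon$ and $\sum_jo_j^{-1}\le e^\epsilon$. The Cauchy–Schwarz inequality then gives $n\le e^\epsilon$.

### 7.2 Histograms of unknown size

If adjacent databases differ by adding or removing a record, a histogram with $k$ cells is a point of $\mathbb N^k$ with metric $\epsilon\|y-z\|_1$. Define admissible gains as before, with guesses in $\mathbb N^k$, and utility as a supremum over remaps.

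**Corollary 4.** *If the cells are independent and log-concave, then independent untruncated geometric noise is optimal for every admissible gain. This includes independent Poisson cells with arbitrary means.*

*Proof.* Condition the prior on $\{0,\dots,n\}^k$. This preserves (a) and changes every utility by at most the discarded probability $\delta_n$. Under the conditioned prior, clamping guesses to the box does not reduce the gain. By Theorem 3, no private mechanism then beats $\Gamma$, which is a remap of the untruncated mechanism. So under the original prior the untruncated mechanism is within $2\delta_n$ of every competitor. Let $n\to\infty$. □

### 7.3 When separate noise fails

*Example 2 (independence is not enough).* Let the counts be independent, each equal to $0$ or $2r$ with equal probability, in groups of size $2r$. Geometric noise identifies one count with probability $1-\alpha^r/2$, so its binary utility is $(1-\alpha^r/2)^k$.

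The two vectors $\Phi_0/(1+\alpha^{2r})$ and $\Phi_{2r}/(1+\alpha^{2r})$ have sum at most $\mathbf 1$. The construction in Theorem 2 therefore gives a private mechanism with utility at least $\frac12(1+\alpha^{2r})^{-k}$. Take $\epsilon=\ln2$, groups of 20 and $k=2^{15}$. This mechanism recovers the whole table with probability above $0.48$, while geometric noise does so with probability below $e^{-16}$.

*Example 3 (the gains must be restricted).* Take the grid $\{0,1\}\times\{0,1,2\}$ with $\epsilon=\ln2$, and the log-concave product prior proportional to $(8,1)\otimes(4,2,1)$. Let the gain be $\mathbf 1[\|w-y\|_1\le1]$. With the unnormalized prior, the values $\langle G_w,\Phi_z\rangle$ are as follows.

| $z$ | $w=(0,0)$ | $w=(0,1)$ | best other guess |
|---|---|---|---|
| $(0,0)$ | 42 | 42.5 | 34.5 |
| $(1,1)$ | 18 | 20 | 12.5 |
| $(1,0)$ | 24 | 22 | 21 |

Every edge constraint that is tight for $\Phi_{(0,0)}+\Phi_{(1,1)}$ is also tight for $\Phi_{(1,0)}$. Hence $h=\Phi_{(0,0)}+\Phi_{(1,1)}-t\Phi_{(1,0)}$ lies in $\mathcal C$ for small $t>0$. For $w=(0,1)$ the table gives $\langle\mu-G_w,h\rangle=-2t<0$. By Proposition 1, $\Gamma$ is not optimal. So Theorem 3 does not extend to all gains that decrease with the total error.

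## 8 Conclusion and future work

We have continued the study of robust optimal mechanisms begun in [1]. For disjoint counts and admissible gains, the largest region that contains the uniform prior and shares an optimal mechanism consists of the product priors with at most one factor that is not log-concave. This region does not depend on the privacy level, and for $k=1$ it is the whole simplex, in agreement with [4]. Regularity, which in [1] is a sufficient condition on the prior, becomes an exact condition for optimality under repetition when it is imposed on the envelope.

Several questions remain. For the binary gain at one fixed privacy level, the region also contains every prior with a regular envelope, including correlated ones. Proposition 1 tests membership in it, but we have no explicit description. Our characterization does not cover overlapping counts, sum queries or approximate differential privacy. It would also be useful to bound the loss of geometric noise, under log-concave product priors, for gains like that of Example 3.

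## References

1. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. LNCS 8464, Springer (2014)
2. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Proc. of TCC (2006)
3. Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., Palamidessi, C.: Broadening the scope of differential privacy using metrics. In: Proc. of PETS (2013)
4. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. SIAM J. Comput. **41**(6) (2012) 1673–1693
5. Schmutte, I.M., Yoder, N.: Information design for differential privacy. arXiv:2202.05452. Extended abstract in Proc. of EC (2022)
6. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: Proc. of FOCS (2010) 71–80
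7. Fernandes, N., McIver, A., Palamidessi, C., Ding, M.: Universal optimality and robust utility bounds for metric differential privacy. In: Proc. of CSF (2022)
8. Koufogiannis, F., Han, S., Pappas, G.J.: Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065 (2015)
9. Geng, Q., Kairouz, P., Oh, S., Viswanath, P.: The staircase mechanism in differential privacy. IEEE J. Sel. Topics Signal Process. **9**(7) (2015)
10. Padakandla, A., Kumar, P.R., Szpankowski, W.: The trade-off between privacy and fidelity via Ehrhart theory. arXiv:1803.03611 (2018)
11. Kairouz, P., Oh, S., Viswanath, P.: Secure multi-party differential privacy. In: Proc. of NIPS (2015)
12. Steinke, T., Nasr, M., Jagielski, M.: Privacy auditing with one (1) training run. In: Proc. of NeurIPS (2023)
13. Swanberg, M., Annamalai, M.S.M.S., Hayes, J., Balle, B., Smith, A.: A unified framework for adversary-aware differential privacy bounds. arXiv:2507.08158
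14. Klartag, B., Lehec, J.: Poisson processes and a log-concave Bernstein theorem. Studia Math. **247** (2019). arXiv:1802.04176
15. Mittal, R., Szegedy, M.: Product rules in semidefinite programming. In: Proc. of FCT (2007)
16. Gupta, A., Ligett, K., McSherry, F., Roth, A., Talwar, K.: Differentially private combinatorial optimization. In: Proc. of SODA (2010)
17. Efron, B.: Increasing properties of Pólya frequency functions. Ann. Math. Statist. **36** (1965) 272–279
18. Strassen, V.: The existence of probability measures with given marginals. Ann. Math. Statist. **36** (1965) 423–439
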